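\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage[a4paper,margin=2.3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\Z}{\boldsymbol{Z}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\ind}{\boldsymbol{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pp}[2]{\medskip\noindent\textbf{Part #1. #2}}

\title{On the Existence and the Cost of Exact Subsampling\\ from an Unknown Density}
\author{Claude}
\date{Autonomous unpublished manuscript}

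\begin{document}
\maketitle

\begin{abstract}
\citet{shang} studies how density estimation errors distort the distribution of the subsample chosen by the generalized Diversity Subsampling (g-DS) algorithm. We ask whether the distortion can be removed altogether. A subsample of fixed size, with a given target density, is to be selected from an i.i.d.\ stream whose density is only known to lie in a model $\F$. Let $T$ be the number of records read. Under a boundedness assumption on $\F$, we prove that an exact selection rule exists if and only if weak convergence of $f_m$ to $f$ within $\F$ forces $\limsup f_m\le f$ almost everywhere on the support of the target. If the target is bounded and the densities are bounded above and below on its support, any estimator with uniform pointwise error $O(N^{-\alpha})$, $0<\alpha<1/2$, yields an exact rule with $P(T>N)=O(N^{-\alpha})$. For infinite-dimensional, convex, symmetric, translation-invariant balls of such densities on the torus, with continuous members, the best tail exponent equals the minimax exponent of pointwise density estimation. Finally, $E[T]$ can be made finite in compact regular parametric models with the same bounds. It is infinite for every exact rule at any density where the scores span an infinite-dimensional space and the target-to-data ratio is bounded below.
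\end{abstract}

\section{Introduction}

The Diversity Subsampling (DS) method of \citet{sam} aims at a subsample that is independently and uniformly distributed on the support of the data. Its generalization, g-DS, aims at a known target density $g$. Given independent and identically distributed (i.i.d.) records $\X_1,\dots,\X_N\in\R^q$ with unknown density $f$, the core of g-DS is to
\begin{enumerate}
\item compute a density estimate $\hat f_N$ from the records;
\item draw $n$ records without replacement, using the weights $g(\X_i)/\hat f_N(\X_i)$.
\end{enumerate}
\citet{shang} assumes that $\hat f_N$ has a bias of order $N^{-r_1}$ and independent Gaussian errors of order $N^{-r_2}$. For fixed $n$, the density of the subsample is then found to have pointwise error $O(N^{-\min\{r_1,2r_2,1\}})$. That paper points out that kernel estimators and Gaussian mixtures do not satisfy its assumption, and leaves them open. Two more basic questions lie behind this one. Must ignorance of $f$ distort the subsample at all? And is the difficulty of estimating $f$ intrinsic to subsampling, or only a feature of g-DS?

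To answer them we read the records sequentially. Let $\X_1,\X_2,\dots$ be i.i.d.\ with density $f$ in a known model $\F$, and let $U$ be independent auxiliary randomness. A \emph{rule} consists of a stopping time $T$ of the filtration $\sigma(U,\X_1,\dots,\X_t)$ and an index $I\le T$ determined at time $T$. It does not depend on $f$, and its output is $\Z=\X_I$. The rule is \emph{exact} if, for every $f\in\F$, $T$ is finite almost surely and $\Z$ has the target density. It is \emph{online} if $I=T$.

Running an exact rule $n$ times gives an exactly i.i.d.\ subsample of size $n$. Conversely, the first point of such a subsample defines an exact rule. We therefore take $n=1$, and all results hold for every fixed $n$ with different constants. On a data set of size $N$, an exact rule either finishes or reports that it needs more records. The sub-probability density of its output lies below the target density, at $L^1$ distance $P_f(T>N)$ from it. Thus the tail of $T$ is the convergence rate of the rule.

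The closest earlier work is \citet{jiang}. For a finite sample space and unrestricted unknown probabilities, they show that it is optimal in expectation to draw a category from the target and wait for it. This has no direct analogue for continuous data. \citet{block} study approximate selection when the ratio $g/f$ is available. Our existence theorem is in the spirit of \citet{ko}, who characterize the functions of an unknown coin bias that can be simulated exactly. That result was extended to finitely many coins by \citet{pls} and to nonnegative unbiased estimation by \citet{jt}. The cost of simulation from one coin was studied by \citet{np} and \citet{hnp}. In those problems the quantity to be simulated depends on finitely many unknown means, whereas $g(\x)/f(\x)$ depends on the value of an unknown density at a point.

In the next section we determine which bounded models admit an exact rule (Theorem~\ref{thm-exist}). We then convert a general density estimator into an exact rule (Theorem~\ref{thm-upper}) and prove a lower bound for all exact rules (Theorem~\ref{thm-lower}). The two exponents agree on translation-invariant balls (Theorem~\ref{thm-sharp}). Last, we study when $E[T]$ can be finite (Theorem~\ref{thm-mean}).

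\section{Assumptions and Main Results}

Densities and null sets refer to Lebesgue measure, and $f_m\Rightarrow f$ denotes weak convergence of the distributions. For a fixed target $g$ we write $G$ for its distribution and $S=\{g>0\}$, and we always assume $f>0$ a.e.\ on $S$. In the first theorem the target $g_f$ may depend on $f$, so that DS is covered as well as g-DS.

\begin{assumption}[Targets and Boundedness]\label{as-exist}
\leavevmode
\begin{itemize}
\item[(a)] There is a Borel function $\underline g\ge0$ such that, for every $f\in\F$ and up to null sets, $\{g_f>0\}=\{\underline g f>0\}$ and $g_f\ge\underline g$ on $\{f>0\}$.
\item[(b)] There are $C_0<\infty$ and a continuous $\varphi:(\R^q)^k\to[0,1]$ such that $\pi(f)=E_f[\varphi(\X_1,\dots,\X_k)]$ satisfies $\pi(f)>0$ and $\pi(f)\|f\|_\infty\le C_0$ for every $f\in\F$.
\end{itemize}
\end{assumption}

Part (a) holds for any fixed target, with $\underline g=g$. It holds for the uniform density on $\{f>0\}$ if these sets have bounded volume. Part (b) holds with $\varphi=1$ for every uniformly bounded model, and it also covers the class of all log-concave densities. Put $R_f=f/g_f$ on $\{g_f>0\}$ and $R_f=0$ elsewhere.

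\begin{theorem}[Existence of an Exact Rule]\label{thm-exist}
Under Assumption~\ref{as-exist} the following are equivalent.
\begin{itemize}
\item[(i)] An exact rule exists.
\item[(ii)] An online exact rule exists.
\item[(iii)] Whenever $f_m,f\in\F$ and $f_m\Rightarrow f$, one has $\limsup_m R_{f_m}\le R_f$ a.e.\ on $\{g_f>0\}$.
\end{itemize}
For a fixed target, the inequality in (iii) reads $\limsup_m f_m\le f$ a.e.\ on $S$.
\end{theorem}

\begin{corollary}\label{cor-examples}
An online exact rule exists for each of the following.
\begin{itemize}
\item[(a)] Any fixed target, and all Gaussian mixtures whose component covariances have eigenvalues at least a known $\sigma_0^2>0$. The mixing distribution is otherwise arbitrary.
\item[(b)] Any fixed target, and all log-concave densities that are positive a.e.\ on $S$.
\item[(c)] The uniform target on the unknown set $\{f>0\}$, and all log-concave $f$ that are at least a known $a>0$ on this set.
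\end{itemize}
For mixtures of at most two Gaussians with unrestricted covariances, no fixed target admits an exact rule.
\end{corollary}

The proofs are in Appendix~\ref{app-exist}.

\begin{remark}
Condition (iii) is a one-sided converse of Scheff\'e's theorem \citep[compare][]{boos}. It resembles the semicontinuity condition used by \citet{wald} for the consistency of maximum likelihood. It involves no rate, no smoothness and no compactness, and $g_f/f$ may be unbounded.
\end{remark}

From now on the target $g$ is fixed.

\begin{assumption}[Bounded Weights]\label{as-bounds}
There are constants $0<a\le b$ such that $g\le b$ and, for every $f\in\F$, $a\le f\le b$ on $S$.
\end{assumption}

\begin{assumption}[Accuracy of the Density Estimator]\label{as-est}
There are $0<\alpha<1/2$, $C_1<\infty$ and estimators $\hat f_N(\x)$, jointly Borel in $(\x,\X_1,\dots,\X_N)$, such that for all $N\ge1$ and $f\in\F$,
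\[
E_f|\hat f_N(\x)-f(\x)|\le C_1N^{-\alpha}\qquad\text{for a.e. }\x\in S .
\]
\end{assumption}

Nothing is assumed about the distribution of the errors or their dependence. A bias $O(N^{-r_1})$ and a variance $O(N^{-2r_2})$, uniform in $\x$ and $f$, give Assumption~\ref{as-est} for every positive $\alpha\le\min\{r_1,r_2\}$ below $1/2$.

\begin{theorem}[From an Estimator to an Exact Rule]\label{thm-upper}
Under Assumptions~\ref{as-bounds} and~\ref{as-est} there is an online exact rule with
\[
\sup_{f\in\F}P_f(T>N)\le CN^{-\alpha}\qquad\text{for all }N\ge1,
\]
where $C$ depends only on $a,b,\alpha,C_1$.
\end{theorem}

The proof is in Appendix~\ref{app-upper}. The next assumption says that, at a fixed share of the target's points, a relative increase of $N^{-\alpha}$ in the density cannot be reliably detected from $N$ records.

\begin{assumption}[Local Perturbations]\label{as-pert}
Let $f\in\F$ and $0<\alpha\le1/2$. There are $\kappa>0$, $C_2<\infty$ and positive sequences $\eps_m\to0$ and $\delta_m\ge\eps_m^{2\alpha}$, with $\delta_m/\eps_m\to\infty$, such that for each $m$ there are finitely many Borel functions $u_j$ with $f(1+u_j)\in\F$ and
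\[
\int u_j^2f\le\eps_m^2,\qquad |u_j|\le\min\{C_2\delta_m,\tfrac12\},\qquad G\Big(\bigcup_j\{u_j\ge\delta_m\}\Big)\ge\kappa .
\]
\end{assumption}

\begin{theorem}[Lower Bound for All Exact Rules]\label{thm-lower}
Under Assumption~\ref{as-pert}, every exact rule satisfies $\limsup_{N\to\infty}N^\beta P_f(T>N)=\infty$ for every $\beta>\alpha$.
\end{theorem}

\begin{theorem}[The Optimal Exponent]\label{thm-sharp}
Let $\K$ be a convex, symmetric, translation-invariant set of continuous functions on the torus $[0,1)^q$. Suppose that its members have mean zero, are bounded in absolute value by $1/2$, and span an infinite-dimensional space. Let $\F=1+\K$, let $g$ be a bounded density on $[0,1)^q$, and put
\[
\mathcal R_N=\inf_{\hat f_N}\sup_{f\in\F}E_f|\hat f_N(\boldsymbol 0)-f(\boldsymbol 0)|,\qquad
\alpha^*=\sup\{\alpha\ge0:\mathcal R_N=O(N^{-\alpha})\}.
\]
Then $\alpha^*\le1/2$, and the following hold.
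\begin{itemize}
\item[(a)] For every $0<\alpha<\alpha^*$, an online exact rule built from a kernel density estimator has $\sup_{f\in\F}P_f(T>N)=O(N^{-\alpha})$.
\item[(b)] For every $\beta>\alpha^*$, every exact rule has $\limsup_N N^\beta P_f(T>N)=\infty$ at every $f\in1+\lambda\K$ with $0\le\lambda<1$.
\end{itemize}
\end{theorem}

Both theorems are proved in Appendix~\ref{app-lower}.

\begin{remark}
The classical pointwise rates give $\alpha^*=s/(2s+q)$ for H\"older balls of smoothness $s>0$, and $\alpha^*=(2s-q)/(4s)$ for $L^2$-Sobolev balls with $s>q/2$. Part (b) applies to rules that never form a density estimate, and it holds at each interior density separately.
\end{remark}

We turn to the expected cost. Call a mean-zero $\phi\in L^2(f)$ a \emph{score} at $f$ if $t_m^{-1}\log(h_m/f)\to\phi$ in $L^1(f)$ for some $h_m\in\F$ and $t_m\downarrow0$. Let $\mathcal T_f$ be the closed linear span of the scores in $L^2(f)$.

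\begin{assumption}[Regular Parametric Model]\label{as-par}
$\F=\{f_\theta:\theta\in\Theta\}$, where $\Theta$ is a compact subset of an open set $O\subset\R^d$. The map $\theta\mapsto f_\theta$ from $O$ to the densities in $L^1$ is injective and $C^4$, with injective derivative. The bounds of Assumption~\ref{as-bounds} hold for all $\theta\in O$. For $\x\in S$, the function $\theta\mapsto f_\theta(\x)$ is $C^4$, with derivatives up to order four bounded uniformly on $S\times O$.
\end{assumption}

\begin{theorem}[Expected Number of Records]\label{thm-mean}
\leavevmode
\begin{itemize}
\item[(a)] In any model, every exact rule satisfies
\begin{equation}\label{eq-mean}
E_f[T]\ge\frac19\Big(\sum_{j=1}^d\int_S\phi_j^2\,\frac{g^2}{f}\Big)^{1/2}
\end{equation}
for all $f\in\F$ and all orthonormal $\phi_1,\dots,\phi_d\in\mathcal T_f$. In particular $E_f[T]=\infty$ if $\mathcal T_f$ is infinite-dimensional and $g\ge cf$ for some $c>0$. It is also infinite, for every target, if $\mathcal T_f$ contains all mean-zero functions in $L^2(f)$.
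\item[(b)] Under Assumption~\ref{as-par} there is an online exact rule with $\sup_{f\in\F}E_f[T]<\infty$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app-mean}.

\begin{remark}
Let $f$ be the standard normal density, and let $\F$ contain $(1-t)f+tf(\cdot-\boldsymbol\mu)$ for $0\le t\le1/2$ and $|\boldsymbol\mu|\le1$. By dominated convergence, the functions $\exp(\boldsymbol\mu\cdot\x-|\boldsymbol\mu|^2/2)-1$ are scores. By uniqueness of Laplace transforms, their span is dense among the mean-zero functions. So one superfluous mixture component already forces $E_f[T]=\infty$.
\end{remark}

\begin{remark}
Consider the densities on $(0,1]$ that lie in $[1/2,3/2]$ and are constant on each interval $(2^{-j},2^{1-j}]$, with the uniform target. Choosing interval $j$ with probability $2^{-j}$ and waiting for it is exact, and $P_f(T>N)\le\sum_j2^{-j}\exp(-N2^{-j-1})=O(1/N)$. Hence the ceiling $1/2$ of Theorem~\ref{thm-sharp} does not extend to all infinite-dimensional models, and in Theorem~\ref{thm-mean}(a) moments of order below one can be finite.
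\end{remark}

\section{Discussion}

In the models of Theorem~\ref{thm-upper}, estimation error need not affect the distribution of the subsample. It can be moved entirely into the number of records read. On the balls of Theorem~\ref{thm-sharp} no exact rule avoids it, so exact subsampling and pointwise density estimation have the same exponent.

A weaker converse holds in every model. Given an exact rule and $t\le N$, average the function $\phi_t$ of Lemma~\ref{lem-density} over $\lfloor N/t\rfloor$ disjoint blocks, and call the result $\hat w$. Since $E_f[\phi_t^2]\le tg/f$,
\[
\int f\,E_f|\hat w-g/f|\le P_f(T>t)+\big(t/\lfloor N/t\rfloor\big)^{1/2}.
\]
Thus an exact rule with a polynomial tail always gives an estimator of the g-DS weights with a polynomial rate.

The results have limits. The subsample size is fixed, and our rules are not designed for computational efficiency. The lower bounds on the tail concern one exact rule along a subsequence of $N$. They do not restrict approximate methods, or the performance at one prescribed $N$ of a rule tuned to that $N$. We have also not determined the logarithmic factors at the exponent $\alpha^*$.

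\appendix

\section{Proof of Theorem~\ref{thm-exist} and Corollary~\ref{cor-examples}}\label{app-exist}

Write $\X_{1:k}=(\X_1,\dots,\X_k)$. A \emph{weight} is a function $v(\x;h)=E_h[\phi(\x,\X_{1:k})]$, where $k$ is finite and the \emph{kernel} $\phi$ is bounded, nonnegative and Borel. Sums and products of weights are weights; for products, evaluate the kernels on disjoint blocks of records. A weight is \emph{safe} if $h\,v(\cdot\,;h)\le g_h$ a.e., for every $h\in\F$.

We need two lemmas, neither of which uses Assumption~\ref{as-exist}. The first is the density formula of \citet[Lemma A.1]{shang}, written for an arbitrary rule.

\begin{lemma}\label{lem-density}
For any rule there are weights $v_1\le v_2\le\cdots$, with kernels $\phi_N(\x,\x_{1:N})\le N$, such that
\[
P_h(\Z\in B,\,T\le N)=\int_Bh(\x)v_N(\x;h)\,d\x
\]
for all $h\in\F$ and Borel $B$. If the rule is exact, each $v_N$ is safe and $h\,v_N(\cdot\,;h)\uparrow g_h$ a.e.
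\end{lemma}

\begin{proof}
For $i\le N$, take the probability over $U$ that $T\le N$ and $I=i$ when the rule reads $\x_{1:N}$ with $\x_i$ replaced by $\x$. Let $\phi_N$ be the sum of these probabilities. It increases with $N$, and the formula follows by conditioning on $\X_i$ in the $i$th term. The last statement follows by monotone convergence.
\end{proof}

\begin{lemma}\label{lem-patch}
Suppose that $v_1,v_2,\dots$ are safe weights and that $\sup_j\int f\,v_j(\cdot\,;f)=1$ for every $f\in\F$. Then an online exact rule exists.
\end{lemma}

\begin{proof}
The rule works in rounds. Round $m$ uses a weight $\xi_m$ whose kernel is at most $1$. It reads a fresh block and then a fresh candidate, and accepts the candidate with probability equal to the kernel. Let $s_m(h)$ be the probability of no acceptance in $m$ rounds, with $s_0=1$. The output of these rounds has sub-probability density $hW_m$, where
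\[
W_0=0,\qquad W_m(\x;h)=W_{m-1}(\x;h)+s_{m-1}(h)\,\xi_m(\x;h).
\]
Both $s_m$ and $W_m$ are weights. We choose the $\xi_m$ so that, for constants $\eta_m\in(0,1]$ with $\eta_0=1$,
\begin{equation}\label{eq-slack}
h\,W_m(\cdot\,;h)\le(1-\eta_m)g_h\quad\text{a.e., for every }h\in\F .
\end{equation}

List the pairs $(v_j,1/l)$, $j,l\ge1$, so that each occurs infinitely often. Let $(v,\eps)$ be the $m$th pair. Let $M$ be the larger of $1$ and the supremum of the kernel of $v$, and put $\gamma=\eps/(2M)$. The difference $\Delta=v-W_{m-1}$ is the expectation of a bounded function. Averaging it over enough blocks gives, by Chebyshev's inequality, a statistic $\hat\Delta(\x)$ with
\[
P_h\big(|\hat\Delta(\x)-\Delta(\x;h)|\ge\eps/2\big)\le\eta_{m-1}/2\qquad\text{for all }\x,h.
\]
Define
\[
\xi_m(\x;h)=\gamma\,v(\x;h)\,P_h\big(\hat\Delta(\x)>3\eps/2\big).
\]
Its kernel is at most $\eps/2$. Where $\Delta>\eps$, we have $W_m\le v-\eps+\gamma v\le(1-\gamma)v$. Where $\Delta\le\eps$, we have $W_m\le W_{m-1}+\eta_{m-1}v/2$. Since $v$ is safe, \eqref{eq-slack} holds with $\eta_m=\min\{\gamma,\eta_{m-1}/2\}$.

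Fix $f\in\F$, and let $s_\infty$ and $W_\infty$ be the monotone limits at $f$. Suppose $s_\infty>0$. If $W_\infty(\x)\le v_j(\x;f)-2/l$, then each round that uses $(v_j,1/l)$ increases $W_m(\x;f)$ by at least the same positive amount $s_\infty\gamma/l$. This is impossible, because $W_\infty(\x)$ is then finite. Hence $W_\infty\ge v_j(\cdot\,;f)$ for all $j$, and $1-s_\infty=\int fW_\infty\ge1$, a contradiction. So $s_\infty=0$. The output density $fW_\infty$ has integral one and is at most $g_f$, so it equals $g_f$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-exist}]
Clearly (ii) implies (i).

\pp{1}{(i) implies (iii).}
Let $f_m\Rightarrow f$ in $\F$. The product measures converge weakly too, so $\pi(f_m)\to\pi(f)>0$, and Assumption~\ref{as-exist}(b) gives $\sup_m\|f_m\|_\infty<\infty$. For fixed $N$, the densities $f_m^{\otimes N}$ are therefore uniformly bounded, tight and weakly convergent. On a large box, any bounded Borel function can be approximated in $L^1$ by continuous functions with the same bound. Hence its integrals under $f_m^{\otimes N}$ converge to its integral under $f^{\otimes N}$.

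For the weights of Lemma~\ref{lem-density} this gives $v_N(\x;f_m)\to v_N(\x;f)$ for every $\x$. Outside one null set, $R_{f_m}v_N(\cdot\,;f_m)\le1$ for all $m$ and $N$. Thus $\limsup_mR_{f_m}\le1/v_N(\cdot\,;f)$. As $N\to\infty$, the right side tends to $R_f$ a.e.\ on $\{g_f>0\}$.

\pp{2}{Under (iii), local envelopes decrease to $R_f$.}
Metrize weak convergence by $D(P,P')=\sum_{i\ge1}2^{-i}|\int\chi_i\,d(P-P')|$, where $(\chi_i)$ is a convergence-determining sequence of continuous $[0,1]$-valued functions. Fix $f\in\F$, let $G_f$ be the distribution with density $g_f$, and put $\mathcal U_m=\{h\in\F:D(h,f)<1/m\}$.

Let $\bar R_m$ be the essential supremum of the family $\{R_h:h\in\mathcal U_m\}$. It is the pointwise supremum of a countable subfamily, which we take to include $R_f$, and it dominates every member of the family a.e. The sequence $\bar R_m$ decreases a.e. Choose nonempty finite sets $\mathcal H_m\subset\mathcal U_m$ with
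\[
G_f\Big(\max_{h\in\mathcal H_m}\arctan R_h<\arctan\bar R_m-1/m\Big)\le2^{-m}.
\]
Listing $\mathcal H_1,\mathcal H_2,\dots$ in order gives a sequence $h_i\Rightarrow f$. By the Borel--Cantelli lemma, $\limsup_iR_{h_i}\ge\lim_m\bar R_m$ holds $G_f$-a.e. Condition (iii) now shows that $\bar R_m\downarrow R_f$, $G_f$-a.e.

\pp{3}{(iii) implies (ii).}
Fix $f\in\F$ and $\eps\in(0,1)$. Choose $M$ so that $B=\{\underline g\ge1/M,\ R_f\ge1/M\}$ has $G_f(B)>1-\eps$. By Part 2, for some $m$ the function $\psi=\ind_B/\bar R_m$ satisfies
\[
0\le\psi\le M,\qquad\int f\psi=\int_Bg_fR_f/\bar R_m>1-\eps .
\]
Choose an integer $L$ so that $w_1(h)=1-(1-\pi(h))^L$ exceeds $1-\eps$ at $f$. Note that $w_1(h)\le L\pi(h)$. The empirical distribution $\hat P_l$ of $l$ records satisfies $E_h[D(\hat P_l,h)]\le l^{-1/2}$ for all $h$. So for large $l$, the function $w_2(h)=P_h(D(\hat P_l,f)<1/(2m))$ exceeds $1-\eps$ at $f$ and is at most $1/(LC_0M^2)$ outside $\mathcal U_m$.

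We claim that the weight $v(\x;h)=\psi(\x)w_1(h)w_2(h)$ is safe. Only points of $B$ with $h>0$ matter, and there $g_h\ge1/M$ a.e. If $h\in\mathcal U_m$, then $hv\le h/R_h=g_h$ a.e.\ on this set. Otherwise
\[
hv\le\frac{C_0}{\pi(h)}\cdot M\cdot L\pi(h)\cdot\frac1{LC_0M^2}=\frac1M\le g_h .
\]

The map $h\mapsto\int h\,v(\cdot\,;h)$ is continuous in $L^1$, so it exceeds $(1-\eps)^3$ on a neighborhood of $f$. Since $\F$ is a separable metric space under the $L^1$ distance, countably many such neighborhoods cover it. Collect the corresponding weights for $\eps=1/2,1/3,\dots$ and apply Lemma~\ref{lem-patch}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-examples}]
(a) These densities are uniformly bounded and uniformly Lipschitz, so weak convergence implies pointwise convergence.

(b) We use two known facts. Weak convergence of log-concave densities to a density implies a.e.\ convergence \citep[Proposition 2]{cs}. A log-concave density with covariance $\Sigma_f$ satisfies $\|f\|_\infty(\det\Sigma_f)^{1/2}\le C_q$ \citep[Theorem 5.14]{lv}. The first fact gives (iii). Let $V$ be the volume of the simplex spanned by $q+1$ records, and put $\varphi=\min\{1,V\}$. Then $V>0$ almost surely and $E_f[V^2]=(q+1)\det\Sigma_f/q!$. So the second fact gives Assumption~\ref{as-exist}(b).

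(c) The set $S_f=\{f>0\}$ has volume $|S_f|\le1/a$, so we may take $\underline g=a$, and $R_f=|S_f|f$. If $f_m\Rightarrow f$, then $f_m\to f$ a.e., and hence in $L^1$. Since $|S_{f_m}|\le|S_f|+\|f_m-f\|_1/a$, condition (iii) follows.

For the last statement, let $f$ be the standard normal density and let
\[
h_{\boldsymbol\mu,\sigma}(\x)=(1-\sigma^q)f(\x)+f\big((\x-\boldsymbol\mu)/\sigma\big),\qquad0<\sigma\le1/2 .
\]
Together with $f$, these two-component mixtures form a uniformly bounded submodel. For $l=2,3,\dots$ in turn, put $\sigma=1/l$ and list finitely many $\boldsymbol\mu$ whose balls of radius $\sigma$ cover $[-l,l]^q$. The resulting sequence converges weakly to $f$. Its upper limit is at least $f+(2\pi)^{-q/2}e^{-1/2}$ everywhere. By Theorem~\ref{thm-exist}, no rule is exact on the submodel.
\end{proof}

\section{Proof of Theorem~\ref{thm-upper}}\label{app-upper}

Here and in Appendix~\ref{app-lower} we use the inequality of \citet{ros}, combined with Doob's inequality. For centered i.i.d.\ variables $\zeta_i$ and $r\ge2$,
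\begin{equation}\label{eq-ros}
\Big\|\max_{k\le t}\Big|\sum_{i\le k}\zeta_i\Big|\Big\|_r\le C_r\big(t^{1/2}\|\zeta_1\|_2+t^{1/r}\|\zeta_1\|_r\big).
\end{equation}

\begin{lemma}\label{lem-trial}
Let Assumption~\ref{as-bounds} hold. Let $\lambda_m\ge0$ sum to one, and let $B_m(\x,\X_{1:N_m})\in[0,1]$ be Borel statistics such that, for every $f\in\F$,
\[
\sum_m\lambda_mE_f[B_m(\x,\X_{1:N_m})]=\frac a{2f(\x)}\qquad\text{for a.e. }\x\in S.
\]
Then some online exact rule has $E_f[T\wedge N]\le(2b/a)\sum_m\lambda_m\min\{N_m+1,N\}$ for all $f\in\F$ and $N\le\infty$.
\end{lemma}

\begin{proof}
Repeat the following trial until acceptance. Draw $m$ with probability $\lambda_m$, read $N_m$ records, and then read a candidate $\x$. Accept it with probability $g(\x)B_m/b$, which is taken to be zero outside $S$. The accepted point of one trial has sub-probability density $f\cdot(g/b)\cdot a/(2f)=ag/(2b)$. So the rule is exact, and the number of trials has mean $2b/a$. The variable $T\wedge N$ is at most the sum of the trial lengths, each truncated at $N$. Wald's identity gives the bound.
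\end{proof}

The next lemma uses a geometric expansion of residuals, as in \citet{ko}. The residuals are estimated by multilevel averaging \citep{giles}, and the level is drawn at random as in \citet{rg}. The point is to keep every term in $[0,1]$ without losing the rate of the estimator.

\begin{lemma}\label{lem-digits}
Let $0<\alpha<1/2$, $0<\eta\le1/4$ and $C_3<\infty$. There are integers $A,K\ge2$, depending only on these constants, with the following property. Put $\rho=K^{-\alpha}$ and $N_m=AK^m$. From any statistics $\hat p_N(\X_{1:N})$ one can construct statistics $B_m(\X_{1:N_m})\in[0,1]$ such that
\[
p=\sum_{m\ge0}(1-\rho)\rho^mE[B_m]
\]
whenever $p\in[\eta,1-\eta]$ and $E|\hat p_N-p|\le C_3N^{-\alpha}$ for all $N$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the projection onto $[\rho/2,1-\rho/2]$. For $j<m$, let $\bar B_{j,m}$ be the average of $B_j$ over the $K^{m-j}$ consecutive blocks of length $N_j$ in $\X_{1:N_m}$. Define recursively
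\[
Y_m=\rho^{-m}\Big(\hat p_{N_m}-\sum_{j<m}(1-\rho)\rho^j\bar B_{j,m}\Big),\qquad B_m=\frac{\Pi(Y_m)-\rho/2}{1-\rho}.
\]
Put $p_m=\rho^{-m}\big(p-\sum_{j<m}(1-\rho)\rho^jE[B_j]\big)$. It suffices to show that $p_m\in[\eta,1-\eta]$ for all $m$. This holds for $m=0$, and
\begin{equation}\label{eq-rec}
p_{m+1}=\frac12+\frac{p_m-E[\Pi(Y_m)]}{\rho}.
\end{equation}

Write $Y_m=p_m+e_1+e_2$, where $e_1=\rho^{-m}(\hat p_{N_m}-p)$. Then $E|e_1|\le C_3A^{-\alpha}$ and $E[e_2]=0$. Fix $r\ge2$ with $r(1/2-\alpha)>\alpha$. Take $K$ large enough that $K^{\alpha-1/2}\le1/2$ and $\rho\le\eta$. By \eqref{eq-ros} and Minkowski's inequality,
\[
\|e_2\|_r\le2C_r\sum_{l\ge1}\rho^{-l}K^{-l/2}\le4C_rK^{\alpha-1/2}.
\]
Suppose $p_m\in[\eta,1-\eta]$. Then $\Pi$ does not move $p_m+e_2$ when $|e_2|\le\eta/2$, and it never moves it by more than $|e_2|$. Since $\Pi$ is $1$-Lipschitz,
\[
|E[\Pi(Y_m)]-p_m|\le E|e_1|+E\big[|e_2|;\,|e_2|>\eta/2\big]\le C_3A^{-\alpha}+(2/\eta)^{r-1}(4C_r)^rK^{-r(1/2-\alpha)}.
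\]
By the choice of $r$, the last term is at most $\rho/8$ for large $K$. Then choose $A$ so that $C_3A^{-\alpha}\le\rho/8$. Neither choice depends on $m$. Now \eqref{eq-rec} gives $p_{m+1}\in[1/4,3/4]$, which completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-upper}]
Project $\hat f_N(\x)$ onto $[a,b]$, which does not increase its error on $S$. Apply Lemma~\ref{lem-digits} with
\[
p=\frac a{2f(\x)},\qquad\hat p_N=\frac a{2\hat f_N(\x)},\qquad\eta=\min\Big\{\frac14,\frac a{2b}\Big\},\qquad C_3=\frac{C_1}{2a}.
\]
The recursion makes $B_m$ jointly Borel in $\x$ and the records, and $A,K$ do not depend on $\x$. Lemma~\ref{lem-trial} with $\lambda_m=(1-\rho)\rho^m$ gives an online exact rule with
\[
N\,P_f(T>N)\le E_f[T\wedge N]\le\frac{2b}a\sum_{m\ge0}K^{-m\alpha}\min\{AK^m+1,N\}\le CN^{1-\alpha}.\qedhere
\]
\end{proof}

\section{Proof of Theorems~\ref{thm-lower} and~\ref{thm-sharp}}\label{app-lower}

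Raising the density on a set makes the selected record more likely to fall there. An exact rule must cancel this effect by means of the other records. We show that a rule which stops too early cannot do so.

\begin{proof}[Proof of Theorem~\ref{thm-lower}]
Suppose that $P_f(T>t)\le Ct^{-\beta}$ for all $t\ge1$ and some $\beta>\alpha$. If $\alpha<1/2$, we may assume $\beta<1/2$. Fix $r\ge2$ so large that
\[
\beta'=\beta(1-1/r)-2/r>\alpha .
\]
Take $m$ large and write $\eps=\eps_m$ and $\delta=\delta_m$. Constants below do not depend on $m$. Let $N$ be the largest power of two with $N\le\eps^{-2}$. Choose disjoint Borel sets $B_j\subset\{u_j\ge\delta\}$ whose union $B$ has $G(B)\ge\kappa$; in particular $\delta\le1/2$. Put
\[
\ell(\z,\x)=\sum_j\ind_{B_j}(\z)\log(1+u_j(\x)),\qquad\Lambda=\sum_{i\le T,\ i\ne I}\ell(\X_I,\X_i).
\]

\pp{1}{A consequence of exactness.}
Exactness at $h_j=f(1+u_j)$, a change of measure, and the inequality $e^y\ge1+y$ give
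\begin{align*}
G(B_j)\ge P_{h_j}(\Z\in B_j,\,T\le N)&=E_f\Big[\prod_{i\le T}(1+u_j(\X_i));\ \Z\in B_j,\,T\le N\Big]\\
&\ge E_f\Big[1+\sum_{i\le T}\ell(\Z,\X_i);\ \Z\in B_j,\,T\le N\Big].
\end{align*}
Sum over $j$ and use $G(B)=P_f(\Z\in B)$. This yields
\[
E_f\big[\ell(\Z,\Z)+\Lambda;\,T\le N\big]\le P_f(T>N).
\]
Since $\ell(\z,\z)\ge(\delta/2)\ind_B(\z)$, we obtain
\begin{equation}\label{eq-key}
\frac\delta2\big(\kappa-P_f(T>N)\big)\le P_f(T>N)+E_f\big[|\Lambda|;\,T\le N\big].
\end{equation}

\pp{2}{A bound on the contribution of the other records.}
For a power of two $t$ with $2\le t\le N$, put
\[
\Lambda_t^*=\max_{i\le t}\ \max_{k\le t}\Big|\sum_{l\le k,\ l\ne i}\ell(\X_i,\X_l)\Big| .
\]
For $|u|\le1/2$ we have $|\log(1+u)|\le2|u|$ and $|\log(1+u)-u|\le u^2$. Also $\int u_jf=0$. So, given $\X_i$, the summands are i.i.d.\ and bounded in absolute value by $2C_2\delta$. Their second moment is at most $4\eps^2$, and their mean is at most $\eps^2$ in absolute value. The means contribute at most $t\eps^2\le\sqrt t\,\eps$. Apply \eqref{eq-ros} conditionally on $\X_i$ to the centered summands. The maximum over $i$ costs a factor $t^{1/r}$, so
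\[
\|\Lambda_t^*\|_r\le Ct^{2/r}\big(\sqrt t\,\eps+\delta(\eps/\delta)^{2/r}\big).
\]
We have $\Lambda=0$ when $T=1$, and $|\Lambda|\le\Lambda_t^*$ when $t/2<T\le t$. By H\"older's inequality, with sums over the powers of two $2\le t\le N$,
\begin{equation}\label{eq-rest}
E_f\big[|\Lambda|;\,T\le N\big]\le\sum_tP_f(T>t/2)^{1-1/r}\|\Lambda_t^*\|_r\le C\eps\sum_tt^{1/2-\beta'}+C\delta(\eps/\delta)^{2/r}.
\end{equation}

\pp{3}{Conclusion.}
Let $m\to\infty$. The last term of \eqref{eq-rest} is $o(\delta)$. The term before it is $O(\eps^{2\beta'})$ if $\alpha<1/2$ and $O(\eps)$ if $\alpha=1/2$, so it is $o(\delta)$ in both cases. Finally, $P_f(T>N)=O(\eps^{2\beta})=o(\delta)$. Dividing \eqref{eq-key} by $\delta$ gives $\kappa/2\le0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-sharp}]
Let $\omega(\eps)=\sup\{\|v\|_\infty:v\in\K,\ \|v\|_2\le\eps\}$. Its relation to pointwise estimation is classical \citep{dl}, and we recall the argument.

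\pp{1}{The estimation rate, and proof of (a).}
If $v\in\K$ and $\|v\|_2\le N^{-1/2}$, the $\chi^2$ divergence of $(1+v)^{\otimes N}$ from the uniform density is at most $e-1$. Their total variation distance is then below $2/3$. Le Cam's two-point bound and translation invariance give $\mathcal R_N\ge c\,\omega(N^{-1/2})$.

Let $\|\cdot\|_\K$ be the gauge of $\K$ on its span. On this span, $|v(\boldsymbol0)|\le\omega(\eps)(\|v\|_\K+\|v\|_2/\eps)$. Apply the Hahn--Banach theorem to the diagonal of $\operatorname{span}\K\oplus L^2$. It gives $k\in L^2$ with
\[
\|k\|_2\le\omega(\eps)/\eps,\qquad\Big|v(\boldsymbol0)-\int kv\Big|\le\omega(\eps)\quad\text{for all }v\in\K .
\]
After subtracting its mean, we may assume $\int k=0$. Take $\eps=N^{-1/2}$. The kernel estimator $\hat f_N(\x)=N^{-1}\sum_i(1+k(\X_i-\x))$ has absolute bias at most $\omega(\eps)$ and variance at most $\frac32\omega(\eps)^2$, for all $\x$ and $f$. Its mean absolute error is at most $3\omega(\eps)$. Hence
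\begin{equation}\label{eq-modulus}
c\,\omega(N^{-1/2})\le\mathcal R_N\le3\,\omega(N^{-1/2}).
\end{equation}

By convexity, $\omega(\eps)/\eps$ is nonincreasing in $\eps$. If it were bounded by $C$, then $\|v\|_\infty\le C\|v\|_2$ on $\operatorname{span}\K$. Any orthonormal $v_1,\dots,v_d$ in the span would then satisfy $\sum_jv_j^2\le C^2$ pointwise, so that $d\le C^2$. Since the span is infinite-dimensional, $\omega(\eps)/\eps\to\infty$ as $\eps\to0$. In particular $\alpha^*\le1/2$.

For $0<\alpha<\alpha^*$, \eqref{eq-modulus} shows that the kernel estimator satisfies Assumption~\ref{as-est}. Assumption~\ref{as-bounds} holds with $a=1/2$ and $b=\max\{3/2,\sup g\}$. Theorem~\ref{thm-upper} gives (a).

\pp{2}{Proof of (b).}
If $\alpha^*<1/2$, choose $\alpha$ with $\alpha^*<\alpha<\min\{\beta,1/2\}$. Otherwise put $\alpha=1/2$. In both cases Part 1 gives $\eps_m\to0$ with $\omega(\eps_m)/\eps_m^{2\alpha}\to\infty$. For each $m$, choose $v\in\K$ with $\|v\|_2\le\eps_m$ and $\max v=\|v\|_\infty\ge\omega(\eps_m)/2$. By compactness of the torus, there are finitely many translates $v_j$ of $v$ for which the sets $\{v_j>\|v\|_\infty/2\}$ cover it. Put
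\[
\gamma=\frac{1-\lambda}2,\qquad u_j=\frac{\gamma v_j}f,\qquad\delta_m=\frac{\gamma\|v\|_\infty}3 .
\]
Then $f(1+u_j)\in\F$ by convexity. Since $1/2\le f\le3/2$, we have $\int u_j^2f\le\eps_m^2$ and $|u_j|\le\min\{6\delta_m,1/2\}$, and the sets $\{u_j\ge\delta_m\}$ cover the torus. Also $\delta_m/\eps_m^{2\alpha}\to\infty$. After dropping finitely many $m$, Assumption~\ref{as-pert} holds with $\kappa=1$, and Theorem~\ref{thm-lower} applies.
\end{proof}

\section{Proof of Theorem~\ref{thm-mean}}\label{app-mean}

We use the inequality of \citet{len} in the following form. Let $A_t\ge0$ be adapted and let $V_t$ be predictable and nondecreasing, with $A_0=V_0=0$ and $A_t-V_t$ a martingale. Then for every finite stopping time $T$,
\begin{equation}\label{eq-len}
E[A_T^{1/2}]\le3E[V_T^{1/2}].
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm-mean}(a)]
We may assume $E_f[T]<\infty$.

\pp{1}{A conditional Wald identity.}
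We claim that
\begin{equation}\label{eq-wald}
E_f\Big[\sum_{i\le T}\phi(\X_i)\,\Big|\,\Z\Big]=0\qquad\text{for all }\phi\in\mathcal T_f .
\end{equation}
For finite sample spaces, an identity of this kind is used by \citet{jiang}. By Wald's identity, $\phi\mapsto\sum_{i\le T}\phi(\X_i)$ is a bounded linear map from $L^1(f)$ to $L^1(P_f)$. So it suffices to treat a score $\phi$, with its sequences $h_m$ and $t_m$. For a Borel set $B$ and large $m$, exactness gives
\[
G(B)=P_{h_m}(\Z\in B)\ge E_f\Big[\prod_{i\le T}\frac{h_m}f(\X_i);\,\Z\in B\Big]\ge G(B)+E_f\Big[\sum_{i\le T}\log\frac{h_m}f(\X_i);\,\Z\in B\Big].
\]
Cancel $G(B)$, divide by $t_m$ and let $m\to\infty$. This gives $E_f[\sum_{i\le T}\phi(\X_i);\,\Z\in B]\le0$. The same holds for the complement of $B$, and the two expectations sum to zero by Wald's identity. This proves \eqref{eq-wald}.

\pp{2}{The records before and after the selected one.}
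Put $\Phi=(\phi_1,\dots,\phi_d)^\top$ and $M_t=\sum_{i\le t}\Phi(\X_i)$. Let $\psi$ be a bounded Borel $\R^d$-valued function, and put $\sigma^2=\int|\psi|^2f$. By \eqref{eq-wald}, $E_f\langle\psi(\Z),M_T\rangle=0$. Separating the term $i=I$ gives
\begin{equation}\label{eq-split}
\int\langle\psi,\Phi\rangle g\le E_f|\langle\psi(\X_I),M_{I-1}\rangle|+E_f|\langle\psi(\X_I),M_T-M_I\rangle| .
\end{equation}

The first term on the right is at most $E_f[A_T^{1/2}]$, where $A_t=\sum_{i\le t}\langle\psi(\X_i),M_{i-1}\rangle^2$. Let $Q$ be the positive semidefinite square root of $\int\psi\psi^\top f$. The compensator of $A_t$ is $V_t=\sum_{i\le t}|QM_{i-1}|^2$. Doob's inequality and Wald's second identity give $E_f[\max_{t\le T}|QM_t|^2]\le4\sigma^2E_f[T]$. By the Cauchy--Schwarz inequality,
\[
E_f[V_T^{1/2}]\le E_f\Big[T^{1/2}\max_{t\le T}|QM_t|\Big]\le2\sigma E_f[T].
\]
So by \eqref{eq-len} the first term is at most $6\sigma E_f[T]$.

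The second term is at most $E_f[\tilde A_T^{1/2}]$, where $\tilde A_t=\sum_{i\le t}\langle\psi(\X_i),M_t-M_i\rangle^2$. Since $\Phi$ has mean zero and identity covariance, the compensator is
\[
\tilde V_t=\sum_{k<t}\sum_{i\le k}|\psi(\X_i)|^2\le t\sum_{i\le t}|\psi(\X_i)|^2 .
\]
The Cauchy--Schwarz inequality and Wald's identity give $E_f[\tilde V_T^{1/2}]\le\sigma E_f[T]$. So the second term is at most $3\sigma E_f[T]$.

Now take $\psi=(g/f)\Phi$ where $f>0$ and $|(g/f)\Phi|\le L$, and $\psi=0$ elsewhere. The left side of \eqref{eq-split} equals $\sigma^2$, so $\sigma\le9E_f[T]$. Letting $L\to\infty$ proves \eqref{eq-mean}.

If $g\ge cf$, the right side of \eqref{eq-mean} is at least $c\sqrt d/9$. For an arbitrary target, $g\ge cf>0$ holds on some set of positive measure for some $c>0$. If $\mathcal T_f$ contains all mean-zero functions, we can choose arbitrarily many orthonormal $\phi_j$ supported on that set. In both cases $E_f[T]=\infty$.
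\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-mean}(b)]
We first reduce to a smooth function of finitely many cell probabilities. We then simulate that function with bias-corrected Bernstein approximations, following the approach of \citet{np} and \citet{hnp} for one coin.

\pp{1}{Reduction to cell probabilities.}
Take nested finite Borel partitions of $\R^q$ that generate the Borel sets. Let $\y^m(\theta)$ be the vector of cell probabilities of $f_\theta$ in the $m$th partition. An integrable function with zero integral on all cells of all partitions vanishes a.e. Hence any two distinct parameters are separated by $\y^m$ for large $m$. Likewise, at any $\theta$ the derivative of $\y^m$ is injective for large $m$, and then $\y^m$ is injective near $\theta$. These properties persist on neighborhoods and under refinement. By compactness of $\Theta\times\Theta$, one map $\y=\y^m$ is injective on $\Theta$ and has injective derivative there.

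By the inverse function theorem and compactness, there are finitely many open sets $O_i$ covering $\y(\Theta)$ and $C^4$ maps $\Psi_i:O_i\to O$ such that $\Psi_i(\y(\theta))=\theta$ whenever $\theta\in\Theta$ and $\y(\theta)\in O_i$. Choose smooth $\chi_i\ge0$ with compact support in $O_i$, such that $\sum_i\chi_i\le1$ with equality on $\y(\Theta)$. For $\x\in S$ put
\[
H(\x,\z)=\sum_i\chi_i(\z)\frac a{2f_{\Psi_i(\z)}(\x)}+\frac12\Big(1-\sum_i\chi_i(\z)\Big).
\]
Then $a/(2b)\le H\le1/2$ and $H(\x,\y(\theta))=a/(2f_\theta(\x))$ for $\theta\in\Theta$. The derivatives of $H$ in $\z$ up to order four are bounded uniformly in $\x$. We suppress $\x$ below.

\pp{2}{An unbiased statistic with finite mean block length.}
Let $\hat\y_N$ be the vector of cell frequencies of $\X_{1:N}$, and put
\[
\Sigma(\z)=\operatorname{diag}(\z)-\z\z^\top,\qquad\Gamma(\z)=\tfrac12\operatorname{tr}\big(\nabla^2H(\z)\Sigma(\z)\big),\qquad H_N=H(\hat\y_N)-\frac{\Gamma(\hat\y_N)}N .
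\]
Given $\hat\y_{2N}=\z$, the first $N$ cell labels are a sample without replacement, whose law does not depend on $\theta$. The vector $\hat\y_N-\z$ is then symmetric, with covariance $\Sigma(\z)/(2N-1)$ and fourth moment $O(N^{-2})$. Taylor expansion gives, uniformly in $\x$ and $\z$,
\[
E[H_N\mid\hat\y_{2N}=\z]=H(\z)+\frac{\Gamma(\z)}{2N-1}-\frac{\Gamma(\z)}N+O(N^{-2})=H(\z)-\frac{\Gamma(\z)}{2N}+O(N^{-2}).
\]
Thus the statistic $\Delta_N=H_{2N}-E[H_N\mid\hat\y_{2N}]$ satisfies $|\Delta_N|\le c_N$, where $c_N=CN^{-2}$.

Let $N$ range over $N_0,2N_0,4N_0,\dots$ and put $\bar c=\sum_Nc_N$. Choose $N_0$ so large that $\bar c<1/2$ and $\bar c\le H_{N_0}\le1-\bar c$ always. With probability $2c_N$ use the statistic $(\Delta_N+c_N)/(2c_N)$, and with probability $1-2\bar c$ use $(H_{N_0}-\bar c)/(1-2\bar c)$. All these statistics lie in $[0,1]$. The mean of the mixture telescopes:
\[
E[H_{N_0}]+\sum_NE[\Delta_N]=\lim_NE[H_N]=H(\y(\theta))=\frac a{2f_\theta(\x)} .
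\]
The mean block length is at most $N_0+\sum_N4Nc_N<\infty$. Lemma~\ref{lem-trial} completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Block and Polyanskiy(2023)]{block}
Block, A. and Polyanskiy, Y. (2023). The sample complexity of approximate rejection sampling with applications to smoothed online learning. arXiv:2302.04658.

\bibitem[Boos(1985)]{boos}
Boos, D. D. (1985). A converse to Scheff\'e's theorem. \emph{Annals of Statistics} 13, 423--427.

\bibitem[Cule and Samworth(2010)]{cs}
Cule, M. and Samworth, R. (2010). Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density. \emph{Electronic Journal of Statistics} 4, 254--270.

\bibitem[Donoho and Liu(1991)]{dl}
Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, III. \emph{Annals of Statistics} 19, 668--701.

\bibitem[Giles(2008)]{giles}
Giles, M. B. (2008). Multilevel Monte Carlo path simulation. \emph{Operations Research} 56, 607--617.

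\bibitem[Holtz et al.(2011)]{hnp}
Holtz, O., Nazarov, F. and Peres, Y. (2011). New coins from old, smoothly. \emph{Constructive Approximation} 33, 331--363.

\bibitem[Jacob and Thiery(2015)]{jt}
Jacob, P. E. and Thiery, A. H. (2015). On nonnegative unbiased estimators. \emph{Annals of Statistics} 43, 769--784.

\bibitem[Jiang et al.(2026)]{jiang}
Jiang, K., Austern, M., Dobriban, E. and Klusowski, J. M. (2026). Statistical attribute alignment for black-box generative AI via output post-processing. arXiv:2609.31607.

\bibitem[Keane and O'Brien(1994)]{ko}
Keane, M. S. and O'Brien, G. L. (1994). A Bernoulli factory. \emph{ACM Transactions on Modeling and Computer Simulation} 4, 213--219.

\bibitem[Lenglart(1977)]{len}
Lenglart, E. (1977). Relation de domination entre deux processus. \emph{Annales de l'Institut Henri Poincar\'e B} 13, 171--179.

\bibitem[Lov\'asz and Vempala(2007)]{lv}
Lov\'asz, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. \emph{Random Structures \& Algorithms} 30, 307--358.

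\bibitem[Nacu and Peres(2005)]{np}
Nacu, \c{S}. and Peres, Y. (2005). Fast simulation of new coins from old. \emph{Annals of Applied Probability} 15, 93--115.

\bibitem[Paes Leme and Schneider(2022)]{pls}
Paes Leme, R. and Schneider, J. (2022). Multiparameter Bernoulli factories. arXiv:2202.07216.

\bibitem[Rhee and Glynn(2015)]{rg}
Rhee, C.-H. and Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. \emph{Operations Research} 63, 1026--1043.

\bibitem[Rosenthal(1970)]{ros}
Rosenthal, H. P. (1970). On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. \emph{Israel Journal of Mathematics} 8, 273--303.

\bibitem[Shang(2023)]{shang}
Shang, B. (2023). On convergence rate of the generalized diversity subsampling method. arXiv preprint, September 2023.

\bibitem[Shang et al.(2023)]{sam}
Shang, B., Apley, D. W. and Mehrotra, S. (2023). Diversity subsampling: custom subsamples from large data sets. \emph{INFORMS Journal on Data Science}. doi:10.1287/ijds.2022.00017.

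\bibitem[Wald(1949)]{wald}
Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. \emph{Annals of Mathematical Statistics} 20, 595--601.

\end{thebibliography}

\end{document}
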